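# How Much Can Breaking Commitments Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who pays for each subject can save money by abandoning an unpromising experiment and starting again. We bound this saving in the optimal commitment problem of Hüyük, Qian and van der Schaar (2023). We assume that subjects are i.i.d. and that the success criterion ignores their order. Suppose a completed experiment takes $\tau$ subjects and succeeds with probability $p$.

With one design and a budget of $2\tau$ subjects, we find the exact largest probability of success and all criteria that attain it. This probability increases to $p(1+\ln(1/p))$ as $\tau$ grows. With no budget, we prove that every policy spends at least $\tau/[p(1+\ln(1/p))]$ expected subjects per success, even if it knows the outcome distribution. The largest possible speed-up over repeating complete experiments is $\ln(1/p)+o(1)$ as $p\to0$, and $1+(1-p)/2+o(1-p)$ as $p\to1$. For intermediate $p$ we determine it within a factor of $1.3$.

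## 1 Introduction

A clinical trial or an online test pays off only if it is completed and meets its success criterion, but its costs accumulate from the first subject. Hüyük et al. (2023) model this situation as the *optimal commitment problem* (OCP). They describe the optimal policy for one Gaussian experiment and propose an algorithm, Bayes-OCP, for switching between experiments. Their performance ceiling is an oracle that knows the outcome distributions and runs at most one complete trial.

That oracle can be beaten, because breaking a commitment is useful even when there is nothing to learn. An experiment with an unlucky start can be replaced by a fresh one. The same maneuver makes false discoveries cheaper, although each experiment keeps its nominal level. Both effects lead to one question: *How much cheaper can a success become when commitments may be broken?*

For arbitrary criteria, almost all the cost of failure can disappear. If the first subject decides the result, one restarts until that subject is favorable. Most fixed-sample tests, however, are *symmetric*: reordering the subjects leaves the verdict unchanged. We show that symmetry alone reduces the possible speed-up from $1/p$ to about $\ln(1/p)$.

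**Contributions** All three of our contributions concern i.i.d. subjects and symmetric criteria. First, we solve the extremal problem exactly for one design and a budget of two horizons (Section 3). Second, we prove a lower bound on the cost of success for every policy, and find the largest speed-up asymptotically at both ends of the range of $p$. This gives a utility ceiling and an error bound for OCP with any number of designs (Section 4). Third, we show that the Gaussian Z-test used by Hüyük et al. attains the largest speed-up to leading order when the horizon is long and $p$ is small (Section 6). We do not determine the exact speed-up for intermediate $p$.

## 2 The speed-up of a design

**Experiments** An instance of OCP has a finite set $\Psi$ of designs $\psi=(X,\tau,\rho)$. Here $X$ is a target population, $\tau$ is a horizon, and $\rho$ is a measurable $\{0,1\}$-valued function of $\tau$ records. Each subject costs $C_\psi>0$ and produces a record, consisting of an atomic population and an outcome. An experiment succeeds if it collects all $\tau$ records and $\rho=1$ on them. The first success earns $R_\psi\ge0$ and ends the process. The utility $G$ is this reward, if earned, minus all costs.

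We fix the outcome distributions. Each new record of design $\psi$ then has a fixed law and is independent of the past. Write $p_\psi$ for the probability that a completed experiment succeeds. When discussing one design we drop the subscript and assume $0<p<1$.

**Symmetry** A criterion is *symmetric* if permuting its $\tau$ records leaves it unchanged. This covers the usual fixed-sample Z-tests, $t$-tests, rank tests and regression-adjusted tests, including the criteria in the experiments of Hüyük et al.

**Policies** After each subject, a policy may continue, quit, or begin a new experiment with an empty dataset. It may randomize and may know the outcome distributions. Our bounds therefore also hold after averaging over any prior. We allow a new experiment to use the same design as the previous one, and our examples need this. In the original formulation, such a restart is a switch between two copies of the design.

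**Speed-up** A *commitment rule* is a stopping time $T\in\{1,\dots,\tau\}$ of one experiment's records. Define

$$\lambda=\sup_T\frac{\mathbb P\{T=\tau,\ \rho=1\}}{\mathbb E[T]},\qquad \sigma=\frac{\tau\lambda}{p}. \tag{1}$$

Repeating the best rule until it succeeds takes $1/\lambda$ subjects on average. Repeating complete experiments takes $\tau/p$. We call their ratio $\sigma\ge1$ the *speed-up*. Throughout,

$$L=\ln(1/p),\qquad h_\tau(p)=p+\tau p\,(1-p^{1/\tau}),\qquad h(p)=p(1+L).$$

We have $h_\tau(p)\uparrow h(p)$ as $\tau\to\infty$. With $h(0)=0$, the function $h$ is increasing and concave on $[0,1]$.

## 3 Warm-up: What can one extra horizon buy?

Suppose there is one design and a budget of $2\tau$ subjects. Two complete experiments give success probability $2p-p^2$. A policy that breaks commitments can make many more attempts.

Consider a *zero-failure criterion*, which requires every record to lie in a set $B$ of probability $g=p^{1/\tau}$. With Gaussian outcomes, for example, it could require every outcome to exceed a threshold. The natural policy restarts after each record outside $B$. No other symmetric criterion allows as high a success probability.

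**Proposition 1 (Two horizons).** *For one design with a symmetric criterion, every policy that uses at most $2\tau$ subjects satisfies*

$$\mathbb P\{\text{success}\}\le h_\tau(p). \tag{2}$$

*Some policy attains equality if and only if $\rho$ agrees almost surely with a zero-failure criterion.*

All propositions are proved in Appendix A.

Intuitively, the experimenter must settle on an experiment by time $\tau$. That experiment holds the last $k$ records, for some $k$. Grant the experimenter the best $k$ in hindsight. By symmetry, prepending a record to a dataset has the same effect as appending it. The conditional success probabilities of these suffixes therefore form a martingale in $k$, and the value of hindsight is its expected maximum.

For a test of size $5\%$, the worst false-discovery probability within this budget tends to $19.98\%$ as $\tau$ grows. Two complete experiments give $9.75\%$.

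## 4 A lower bound on the cost of success

We now remove the budget and allow any number of designs. Let $N_\psi$ be the total number of subjects assigned to experiments of design $\psi$.

**Proposition 2 (Cost of success).** *If $\psi$ has a symmetric criterion, then $\tau\lambda\le h_\tau(p)$, and so $\sigma\le1+L$. Whatever other designs are available, every policy satisfies*

$$\mathbb E[N_\psi]\ \ge\ \frac{\tau}{p\,(1+\ln(1/p))}\;\mathbb P\{\text{an experiment of design }\psi\text{ succeeds}\}. \tag{3}$$

*This remains true if experiments can be paused and resumed.*

To see the idea, set the reward to one and the price of a subject to $\lambda$, so that a fresh experiment just breaks even. Under optimal restarts, the expected value of the current experiment rises by exactly $\lambda$ per subject. After $\tau$ subjects it is $\tau\lambda$. This value cannot exceed the experiment's success probability, which the warm-up argument controls.

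How much of the factor $1+L$ can be realized? Let $\sigma^*(p)$ be the supremum of $\sigma$ over all horizons, record distributions and symmetric criteria with success probability $p$.

**Proposition 3 (Largest speed-up).** *For every $p\in(0,1)$,*

$$\frac{L}{1-p}\ \le\ \sigma^*(p)\ \le\ L+\min\left\{1,\ \frac{1+(1+\ln(1+L))^2}{L}\right\}. \tag{4}$$

*In particular, $\sigma^*(p)=\ln(1/p)+o(1)$ as $p\to0$. At the other end,*

$$\sigma^*(p)=1+\frac{1-p}{2}+o(1-p)\qquad\text{as }p\to1. \tag{5}$$

The lower bound comes from zero-failure criteria. The two sides of (4) always differ by a factor below $1.3$, since $(1+L)(1-e^{-L})/L$ has maximum $1.298\ldots$.

Equation (5) concerns well-powered designs. Repeating complete experiments wastes about $(1-p)\tau$ subjects on failures. As $p\to1$, breaking commitments can recover half of this waste and no more.

**Proposition 4 (Utility and error).** *Suppose every design has a symmetric criterion. Then every policy satisfies*

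$$\mathbb E[G]\le\max\left\{0,\ \max_{\psi:\,p_\psi>0}\left(R_\psi-\frac{\tau_\psi C_\psi}{h(p_\psi)}\right)\right\}. \tag{6}$$

*If $p_\psi\le p_0$ for all designs in a set $\Psi_0\subseteq\Psi$, then also*

$$\mathbb P\{\text{some design in }\Psi_0\text{ succeeds}\}\le h(p_0)\sum_{\psi\in\Psi_0}\frac{\mathbb E[N_\psi]}{\tau_\psi}. \tag{7}$$

Inequality (6) limits every possible improvement on Bayes-OCP for these criteria. In the main simulation of Hüyük et al., every design has $\tau_\psi C_\psi/R_\psi\ge0.6$. Since $h(1/4)<0.6$, positive expected utility requires a design with power above $25\%$.

Taking $\Psi_0$ to be the designs whose null hypotheses hold turns (7) into a family-wise error bound. The Bonferroni correction of Hüyük et al. requires a cap on the number of experiments. Inequality (7) needs no cap, and charges each experiment for the fraction of its horizon that it uses.

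## 5 Related work

**Optimal restarts** Luby et al. (1993) find the best restart schedule for a known running-time distribution. Streeter (2019) allows intermediate observations and shows that repeating one stopping rule is optimal, even among policies that resume old runs. Schmit et al. (2018) use a related dynamic program for large collections of experiments. The reduction to the ratio (1), which we rederive below, belongs to this line of work. These papers find an optimal policy for a given model. Our contribution is a bound on its value that uses only $p$ and symmetry.

**Projection inequalities** Suppose an experiment is abandoned only when success has become impossible. The inequalities of Han (1978) and Finner (1992) imply that it survives $k$ subjects with probability at least $p^{k/\tau}$. Such rules have speed-up at most $L/(1-p)$. This is the closest earlier bound that we know of. It does not cover rules that sacrifice possible successes, and every nontrivial futility rule for a Gaussian Z-test does so. Propositions 2 and 3 cover all rules.

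**Martingales and time reversal** The bound $h_\tau(p)$ on the expected maximum of a $[0,1]$-valued martingale appears in Hill and Kertz (1983). We include a short proof because we need its equality case. Time reversal is a standard tool for random walks, including the analysis of the CUSUM procedure of Page (1954). Ekström and Janson (2016) use it to relate a Brownian stopping problem with a threshold payoff to inverse first passage. Our criteria need not have a random-walk statistic, so we reverse the conditional success probabilities themselves.

**Incentives in testing** Tetenov (2016) and Bates et al. (2022) design tests and contracts that make ineffective treatments unprofitable to submit. Chugg et al. (2026) treat sequential contracts with an entry fee. We instead take a symmetric test as given and bound how cheaply it can be passed.

## 6 Examples

**Zero-failure criteria** Restarting after each record outside $B$ takes $(1-p)/[p(1-g)]$ subjects per success. Table 1 compares this with our lower bound. If

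$$p<\frac{\tau C}{R}<\frac{\tau p(1-g)}{1-p},$$

the single-trial oracle runs nothing, while the restart policy earns positive expected utility. This interval is nonempty for every $\tau\ge2$.

Table 1: **Expected subjects per success**, in units of $\tau$.

| | $p=0.001$ | $p=0.05$ | $p=0.5$ | $p=0.8$ |
|---|---|---|---|---|
| Complete experiments only | 1000 | 20 | 2 | 1.25 |
| Zero-failure criterion with restarts, $\tau\to\infty$ | 144.6 | 6.34 | 1.44 | 1.12 |
| Lower bound for all symmetric criteria | 126.5 | 5.01 | 1.18 | 1.02 |

**The Z-test** A logarithmic speed-up also occurs for the standard test. Let $F$ be the standard normal c.d.f.

**Proposition 5 (Z-test).** *Let outcomes be $\mathcal N(0,1)$, and declare success when their mean exceeds $\alpha/\sqrt\tau$. Fix $\alpha>0$, so that $p=1-F(\alpha)$. Then*

$$\liminf_{\tau\to\infty}\sigma\ \ge\ \max\left\{\frac{\alpha^2}{2},\ \frac{e^{-\alpha^2/2}}{2p}\right\}.$$

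As $p\to0$, we have $\alpha^2/2=L-\tfrac12\ln L-O(1)$, which matches Proposition 2 to leading order. At the $5\%$ level and for large $\tau$, the least expected cost of a false success lies between $5\tau$ and $7.8\tau$ subjects, compared with $20\tau$ for complete experiments.

**Order-dependent criteria** Symmetry cannot be dropped. Let $\rho$ depend only on the first record, and break immediately when that record is unfavorable. This gives speed-up $\tau/(1+(\tau-1)p)$, which tends to $1/p$.

Partial symmetry still gives a bound. If $\rho$ is symmetric in its first $n$ records, as in many staged designs, then $\lambda\le h(p)/n$. To see this, fix the later records $w$, and let $p_w$ be the conditional probability that $\rho=1$. Proposition 2, applied to $T\wedge n$, bounds the conditional probability of success by $h(p_w)\mathbb E[T\wedge n]/n$. Now average over $w$ and use the concavity of $h$.

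## 7 Conclusion

With i.i.d. subjects and a symmetric criterion, breaking commitments reduces the cost of success by a factor of at most $1+\ln(1/p)$. Zero-failure criteria are the unique extremizers under a budget of two horizons. With no budget, they are asymptotically extremal as $p\to0$ and as $p\to1$. We conjecture, but have not proved, that $\sigma^*(p)=\ln(1/p)/(1-p)$ for every $p$.

## A Proofs of propositions

### A.1 Preliminaries

Fix a symmetric criterion, and let $Z,Z_1,Z_2,\dots$ be i.i.d. records. For a dataset $z$ of $k\le\tau$ records, define

$$q_k(z)=\mathbb E[\rho(z,Z_{k+1},\dots,Z_\tau)].$$

**Lemma 1 (Looking back).** *Fix $t\le\tau$, and let $r_k=q_k(Z_{t-k+1},\dots,Z_t)$ for $0\le k\le t$. Then $(r_k)$ is a martingale with $r_0=p$, and $\mathbb P\{\max_k r_k\ge y\}\le p/y$ for $y>0$. If $t=\tau$, then $\mathbb E[\max_k r_k]\le h_\tau(p)$, with equality only if $\rho$ is almost surely a zero-failure criterion.*

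*Proof.* Symmetry gives

$$\mathbb E[q_{k+1}(Z,z)]=\mathbb E[q_{k+1}(z,Z)]=q_k(z).$$

So $(r_k)$ is a martingale when records are revealed backwards. The tail bound is Doob's inequality.

Let $t=\tau$, so that $r_\tau=\rho$, and put $m_k=\max_{j\le k}r_j\ge p$. Whenever the maximum increases, $r_k=m_k$. Hence

$$m_k-m_{k-1}=r_k\,(1-m_{k-1}/m_k).$$

Since $r_k$ is the conditional expectation of $\rho$ given the last $k$ records,

$$\mathbb E[m_\tau]=p+\mathbb E\Big[\rho\sum_{k=1}^{\tau}\Big(1-\frac{m_{k-1}}{m_k}\Big)\Big].$$

On $\{\rho=1\}$ the ratios $m_{k-1}/m_k$ have product $p$. By the AM–GM inequality their sum is at least $\tau g$, where $g=p^{1/\tau}$. This proves the bound.

Equality forces every ratio to equal $g$ almost surely on $\{\rho=1\}$. In particular, $r_1=p/g$ there. Put $B=\{z:q_1(z)=p/g\}$. Then

$$p=\mathbb P\{\rho=1,\ Z_\tau\in B\}=(p/g)\,\mathbb P\{Z\in B\},$$

so $B$ has probability $g$. By symmetry, $\{\rho=1\}\subseteq B^\tau$ up to a null set. Both sets have probability $p$, so they agree almost surely. □

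Next define value functions at the break-even price $\lambda$:

$$v_\tau=\rho,\qquad v_k(z)=\max\{0,\ \mathbb E[v_{k+1}(z,Z)]-\lambda\}\quad(k<\tau).$$

By induction, $0\le v_k\le q_k$. Let $T^*$ stop at the first $k\ge1$ with $v_k=0$, or at $\tau$ if there is none. Call a dataset of length $k<\tau$ *live* if $k=0$ or $v_k>0$.

**Lemma 2 (Breaking even).** *We have $v_0=0$, and for $k<\tau$,*

$$\mathbb E[v_{k+1}(z,Z)]\le v_k(z)+\lambda, \tag{8}$$

*with equality when $z$ is live. Suppose that, continuing from a live $z$, the rule $T^*$ takes $J$ more subjects and succeeds with probability $s$. Then*

$$v_k(z)=s-\lambda\,\mathbb E[J]. \tag{9}$$

*In particular, $T^*$ attains the supremum in (1).*

*Proof.* By backward induction, $\mathbb E[v_{k+1}(z,Z)]-\lambda$ is the maximum of $s-\lambda\mathbb E[J]$ over continuations with $J\ge1$, and $T^*$ attains it. For $k=0$ this maximum is zero, by (1) and $1\le\mathbb E[T]\le\tau$. All claims now follow from the recursion. □

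### A.2 Proof of Proposition 1

If the first experiment succeeds at time $\tau$, set $K=\tau$. Otherwise, let $K$ be the number of records already held by the experiment that receives subject $\tau+1$. Set $K=0$ if the policy has quit.

In the second case, no other experiment can succeed within the budget. So in both cases the success probability, conditional on the first $\tau$ records and the policy's randomness, is at most $r_K$. Lemma 1 gives (2) and the necessity of the equality condition.

For a zero-failure criterion, restart after every record outside $B$. This policy succeeds if the first $\tau$ records lie in $B$. It also succeeds if, for some $1\le j\le\tau$, record $j$ lies outside $B$ and the next $\tau$ lie inside. These $\tau+1$ events are disjoint, and their total probability is $p+\tau(1-g)p=h_\tau(p)$. □

### A.3 Proof of Proposition 2

Follow $T^*$, restarting whenever it breaks a commitment. For $t\le\tau$, let $K_t$ be the number of records in the current experiment after $t$ subjects. It is reset to zero when a break occurs. Write

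$$U_t=v_{K_t}(Z_{t-K_t+1},\dots,Z_t),\qquad Q_t=q_{K_t}(Z_{t-K_t+1},\dots,Z_t).$$

A break replaces a dataset of value zero by the empty dataset, which also has value zero. For $t<\tau$ the current dataset is live. Equality in (8) therefore gives $\mathbb E[U_{t+1}]=\mathbb E[U_t]+\lambda$. By Lemma 1,

$$\tau\lambda=\mathbb E[U_\tau]\le\mathbb E[Q_\tau]\le\mathbb E\big[\max_k r_k\big]\le h_\tau(p). \tag{10}$$

Now take any policy. Let $\Phi_t$ be the sum of the values $v$ of all experiments of design $\psi$ begun by time $t$. An experiment keeps its last value once it is broken, paused or completed. Then $\Phi_0=0$, $\Phi_t\ge0$, and $\Phi_t\ge1$ after a success of design $\psi$.

By (8), assigning a subject to this design raises $\Phi$ by at most $\lambda$ in conditional expectation. Other subjects leave it unchanged. The probability of such a success by time $t$ is therefore at most $\mathbb E[\Phi_t]\le\lambda\mathbb E[N_\psi]$. Let $t\to\infty$ and apply (10). □

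The bound $\tau\lambda\le h(p)$ and inequality (3) also hold for $p=1$, since every success takes $\tau$ subjects.

### A.4 Proof of Proposition 3

**Lower bound.** For a zero-failure criterion, stop at the first record outside $B$. This rule succeeds with probability $p$ and has expected length $(1-p)/(1-g)$. Its speed-up is $\tau(1-g)/(1-p)$, which tends to $L/(1-p)$.

**Upper bound in (4).** Proposition 2 gives $\sigma\le1+L$. For the other bound we may assume $\sigma\ge L$. We improve (10) by applying Proposition 2 to the unfinished part of an experiment. We claim that every dataset $z$ satisfies

$$v_k(z)\le\max\{p,q_k(z)\}-\frac{\lambda(\tau-k)}{1+L}. \tag{11}$$

This is clear for $k=\tau$. It also holds when $v_k(z)=0$, because $\tau\lambda\le p(1+L)$.

Otherwise $z$ is live and $q=q_k(z)>0$. The criterion $\rho(z,\cdot)$ is symmetric, with horizon $\tau-k$ and success probability $q$. In the notation of (9), Proposition 2 gives $\mathbb E[J]\ge s(\tau-k)/h(q)$. Thus

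$$0<v_k(z)\le s\left(1-\frac{\lambda(\tau-k)}{h(q)}\right).$$

The bracket is positive and increasing in $q$, and $s\le q$. Replacing both $s$ and $q$ by $\bar q=\max\{p,q\}$ gives

$$v_k(z)\le\bar q-\frac{\lambda(\tau-k)}{1+\ln(1/\bar q)},$$

which implies (11).

Apply (11) to $U_\tau$, and put $a=\mathbb E[K_\tau]/\tau$. Since $\max\{p,Q_\tau\}\le\max_k r_k$, dividing by $p$ gives

$$\sigma\le1+L-\frac{\sigma}{1+L}(1-a)\le L+\frac1{1+L}+a. \tag{12}$$

The last step uses $L\le\sigma\le1+L$.

It remains to bound $a$. Fix $1\le j\le\tau$ and put $t=\tau-j$. If $K_\tau\ge j$, the experiment current at time $t$ takes at least $j$ more subjects. By (9), its conditional expected remaining length is at most $Q_t/\lambda$. Markov's inequality and the tail bound of Lemma 1 give

$$\mathbb P\{K_\tau\ge j\}\le\mathbb E\left[\min\left\{1,\frac{Q_t}{\lambda j}\right\}\right]\le\int_0^1\min\left\{1,\frac{p}{\lambda jy}\right\}dy=b\left(\frac{\sigma j}{\tau}\right).$$

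Here $b(x)=1$ for $x\le1$, and $b(x)=(1+\ln x)/x$ for $x>1$. Since $b$ is nonincreasing and $\sigma\ge1$,

$$a\le\int_0^1b(\sigma x)\,dx=\frac{1+\ln\sigma+\frac12(\ln\sigma)^2}{\sigma}\le\frac{(1+\ln(1+L))^2}{L}.$$

Together with (12), this proves (4).

**Expansion (5).** Put $\varepsilon=1-p$. The lower bound follows from $L/\varepsilon=1+\varepsilon/2+O(\varepsilon^2)$.

For the upper bound we use the following form of Han's inequality. Suppose a symmetric event in $n$ i.i.d. records has probability $u>0$, and conditional probability $u_j$ given $j$ records. Then

$$\mathbb E[u_j\ln(u_j/u)]\le\frac jn\,u\ln(1/u). \tag{13}$$

To verify this, condition on the event. The left side divided by $u$ is the relative entropy of $j$ records with respect to their original product law. Its increments in $j$ are nondecreasing, by the chain rule, exchangeability and convexity. Its values at $0$ and $n$ are $0$ and $\ln(1/u)$.

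Repeat $T^*$ until the first success, and let $D$ count the subjects used before the successful experiment begins. By Wald's identity and $\lambda\ge p/\tau$,

$$\mathbb E[D]=1/\lambda-\tau\le\tau\varepsilon/p. \tag{14}$$

We show that $\mathbb E[D]\ge\tau\varepsilon(1/2-o(1))$. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform over designs. Set

$$\ell=\ln(1/\varepsilon),\qquad\delta=\ell^{-2},\qquad d=\lfloor\delta\tau\rfloor.$$

*(i) Early restarts barely change the failure probability.* Take $t=d$ in Lemma 1. Inequality (13) for the failure event, followed by Pinsker's inequality, gives

$$\mathbb E\left|\frac{1-r_d}{\varepsilon}-1\right|\le\sqrt{2\delta\ell}=\sqrt{2/\ell}.$$

Let $u=1-Q_d$ and $\mathcal E=\{|u/\varepsilon-1|\le\ell^{-1/4}\}$. Since $Q_d$ is one of $r_0,\dots,r_d$, Doob's inequality gives $\mathbb P(\mathcal E)=1-o(1)$.

*(ii) Few failures are discarded without a clear warning.* Consider the experiment current at time $d$. Imagine completing it with the next $n=\tau-K_d$ records, whether or not the policy does so. Let $\mathcal A$ be the event that this completion fails. Let $u_j$ be the conditional probability of $\mathcal A$ after $j$ of these records, so that $u_0=u$.

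Let $J\ge1$ be the number of further subjects that the experiment actually receives, and let $\mathcal I$ be the event that it does not end in success. Then $\mathcal A\subseteq\mathcal I$, and $u_J=0$ outside $\mathcal I$. On $\mathcal I$ we have $D\ge d+J>\delta\tau$. Markov's inequality and (14) give

$$\mathbb P(\mathcal A,\ u_J<\delta^2)=\mathbb E[u_J;\ u_J<\delta^2]\le\delta^2\,\mathbb P(\mathcal I)\le\delta\varepsilon/p. \tag{15}$$

*(iii) Clear warnings cannot arrive too early.* Condition on the first $d$ records, within $\mathcal E$. The function $\phi(x)=x\ln(x/u)-x+u$ is convex and nonnegative. For $x\ge\delta^2$ it is at least $x(\ln(\delta^2/u)-1)$. Optional sampling and (13) give, for $j\le n$,

$$\mathbb E[\phi(u_{J\wedge j})]\le\mathbb E[\phi(u_j)]\le\frac jn\,u\ln(1/u).$$

Thus, still conditionally,

$$\mathbb P(\mathcal A,\ J\le j,\ u_J\ge\delta^2)\le\frac jn\cdot\frac{u\ln(1/u)}{\ln(\delta^2/u)-1}=(1+o(1))\,\frac jn\,\varepsilon. \tag{16}$$

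Finally, put $n_0=\tau-d\le n$. Step (i) gives $\mathbb P(\mathcal A\cap\mathcal E)=\varepsilon(1-o(1))$. Subtracting (15) and (16), we obtain, uniformly for $0\le j<n_0$,

$$\mathbb P(\mathcal A,\ J>j)\ge\varepsilon\,(1-j/n_0-o(1)).$$

Since $D\ge J$ on $\mathcal A$, summing over $j$ gives $\mathbb E[D]\ge\tau\varepsilon(1/2-o(1))$. By (14),

$$\sigma=\frac{\tau}{p\,(\tau+\mathbb E[D])}\le1+\frac\varepsilon2+o(\varepsilon).\qquad\square$$

### A.5 Proof of Proposition 4

Let $s_\psi$ be the probability that the process ends with a success of design $\psi$. Then $\sum_\psi s_\psi\le1$, and $s_\psi=0$ whenever $p_\psi=0$. By (3),

$$\mathbb E[G]=\sum_\psi\big(R_\psi s_\psi-C_\psi\mathbb E[N_\psi]\big)\le\sum_{\psi:\,p_\psi>0}s_\psi\left(R_\psi-\frac{\tau_\psi C_\psi}{h(p_\psi)}\right),$$

which gives (6). For (7), sum $s_\psi\le h(p_\psi)\mathbb E[N_\psi]/\tau_\psi$ over $\Psi_0$ and use the monotonicity of $h$. □

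### A.6 Proof of Proposition 5

Let $S_t$ be the sum of the first $t$ outcomes. Fix $\eta>0$ and $0\le c<\alpha$, and break the commitment when $S_t/\sqrt\tau\le ct/\tau-\eta$. Let $W$ be standard Brownian motion, and let $H$ be the first time that $W_t=ct-\eta$.

By Donsker's theorem, $\mathbb E[T]/\tau\to\mathbb E[H\wedge1]$, and the success probability converges to

$$\mathbb P\{H>1,\ W_1>\alpha\}=\int_\alpha^\infty\big(1-e^{-2\eta(x-c+\eta)}\big)f(x)\,dx.$$

Here $f=F'$, and we used the crossing probability of a Brownian bridge. As $\eta\downarrow0$, the integral divided by $\eta$ tends to $2(f(\alpha)-cp)$.

For $c=\alpha/2$, we have $\mathbb E[H\wedge1]\le\mathbb E[H]=2\eta/\alpha$. Since $f(\alpha)\ge\alpha p$,

$$\liminf_{\tau\to\infty}\tau\lambda\ge\alpha\,(f(\alpha)-\alpha p/2)\ge\alpha^2p/2.$$

For $c=0$, the reflection principle gives

$$\mathbb E[H\wedge1]=\int_0^1\mathbb P\{|W_t|<\eta\}\,dt\le\frac{4\eta}{\sqrt{2\pi}},$$

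so $\liminf_{\tau\to\infty}\tau\lambda\ge e^{-\alpha^2/2}/2$. Dividing both bounds by $p$ completes the proof. □
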